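# The Price of Filling Every Round: Tight Cost-Spread Bounds for Truthful Combinatorial Bandit Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an auction-based combinatorial bandit, a player with budget $B$ pulls exactly $K$ of $N$ arms per round. Rewards are unknown, and costs are private and lie in a known range with spread $\kappa=c_{\max}/c_{\min}>1$. Gao et al. state an $O(\ln B)$ regret bound against a player who knows everything and pays each arm its cost. We show that this bound fails, and determine how much of that benchmark can be obtained as $B\to\infty$ when arms maximize their total payoff. For all $N>K\ge1$, the best competitive ratio of a truthful, individually rational mechanism is $1+\Theta(F)$, where**

$$F=2K\ln\Big(1+\frac{\sigma}{2K}\Big),\qquad \sigma=\frac{\kappa-1}{1+\sqrt{2(\kappa-1)(N-K)/N}}.$$

**The ratio is $(1+o(1))F$ when $\kappa\to\infty$ and $\sigma/K$ tends to $0$ or $\infty$. For $N=2K$ and $1\ll\kappa\ll K^2$, it is therefore asymptotic to $\sqrt\kappa$, whereas $1+\ln\kappa$ is achievable if rounds need not be full. The lower bound holds for known, identical rewards and for randomized, approximately truthful mechanisms. The matching mechanism learns arbitrary rewards, is deterministic and exactly truthful, and never overspends.**

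***Index Terms*—Combinatorial bandits, budget-feasible mechanisms, competitive ratio, lower bound, truthfulness.**

## I. Introduction

Combinatorial multi-armed bandits describe a player who repeatedly chooses several options of unknown quality. In crowdsensing, for instance, a platform hires $K$ of $N$ workers in each round until its budget is spent. Each worker knows its own cost and may misreport it, so the platform must elicit costs while it learns qualities.

Gao et al. [1] formalized this as the auction-based combinatorial multi-armed bandit (ACMAB) problem. Their algorithm, AUCB, selects arms by the ratio of an upper confidence bound to the bid, and makes critical payments. Their benchmark knows the rewards and pays only the true costs. They state that AUCB has $O(\ln B)$ regret against it, which would mean that private costs are asymptotically free.

We determine what private costs take from the player in this model. The answer is driven by the requirement that every round contain $K$ distinct arms. To hold prices down, the player must be prepared to drop an arm that raises its bid. The vacant place must then be filled, possibly at price $c_{\max}$. Every cheap arm must in turn be compensated for not posing as such a substitute.

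For the lower bound, we construct a cost distribution under which keeping a moderately expensive arm and replacing it are both costly. For the upper bound, we separate collecting reward from filling rounds, and spread the vacancies thinly over all arms.

We obtain the following results.

- **The optimal ratio.** The best truthful competitive ratio $\Gamma$ satisfies $1+F/75\le\Gamma\le1+75F$ for all $N>K\ge1$ and $\kappa>1$. In particular, no truthful mechanism has $o(B)$ regret on all instances.
- **Sharp constants.** If $\kappa\to\infty$ and $\sigma/K$ tends to $0$ or $\infty$, then $\Gamma/F\to1$. For $N=2K$, this gives $\Gamma\sim\sqrt\kappa$ when $1\ll\kappa\ll K^2$, and $\Gamma\sim K\ln(\kappa/K^2)$ when $\kappa\gg K^2$.
- **Converging to the best arms can be quadratically worse.** Among truthful mechanisms that pull suboptimal arms only $o(B)$ times, the best ratio is exactly $1+K\ln(1+(\kappa-1)/K)$. For $N=2K$ and $1\ll\kappa\ll K$, this is asymptotic to $\Gamma^2$.
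- **Weaker incentive guarantees.** For $K\ge2$, AUCB has linear regret on an explicit instance even under truthful bids. For $N\ge2K$, a worst-case ratio of $\Omega(F)$ persists at Bayes–Nash equilibria of arbitrary procedures with voluntary participation.

Section II discusses earlier work and Section III defines the problem. Section IV gives the mechanism and Section V proves the two bounds. Section VI compares other approaches, and Section VII concludes.

## II. Related Work

One line of work concerns incentives during learning. Babaioff et al. [2] and Devanur and Kakade [3] established $T^{2/3}$ regret barriers for truthful pay-per-click auctions. Biswas et al. [4] separated exploration from exploitation under a budget, and we use the same device. Feng et al. [5] distinguish truthfulness in one round from truthfulness over the horizon. Chen et al. [6] trade welfare regret against incentives in contextual procurement. These papers study the additive cost of learning, while the loss studied here is multiplicative and remains when rewards are known.

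A second line concerns overpayment. Singer [7] introduced budget-feasible mechanisms and showed that hiring a complete team admits no bounded ratio when costs are unrestricted. Anari et al. [8] obtained the optimal fraction $1-1/e$ for additive values in large markets, with no quota to fill. We borrow three ideas from them: allocations that decrease gradually with the bid, parameters computed after replacing an arm's own bid by an extreme value, and a hard distribution with an atom at the lowest cost. Combining a low price with rationing at a high price is familiar from ironing [9] and from the monopsony theory of Loertscher and Muir [10].

The closest result is that of Chan and Chen [11]. For budgeted procurement of $n$ units with concave additive values, they prove a lower bound of $\ln n$ and an upper bound of $4(1+\ln n)$. The case $K=1$ of our Theorem 6 is essentially their harmonic argument. Our work differs in three respects:

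1. The quota of $K$ distinct arms can make the loss polynomial rather than logarithmic.
2. We find the joint dependence on $N$, $K$ and $\kappa$, with sharp constants on both sides of a phase transition.
3. Our hard instances contain no monopolist, since all arms have the same reward and any arm can be replaced.

## III. Model & Problem

### A. Model

There are $N$ arms, and a *team* is a set of $K<N$ arms. In each round the player pulls a team. Arm $i$ yields i.i.d. rewards in $[0,1]$ with unknown mean $r_i$, and incurs a private cost $c_i$ per pull. We scale money so that costs and bids lie in $[1,\kappa]$. As in [1], each arm submits one bid $b_i$ at the start.

Write $r(S)$ and $b(S)$ for sums over $S$, and define

$$\lambda(r,b)=\max_{|S|=K}\frac{r(S)}{b(S)},\qquad \mathrm{OPT}=B\lambda(r,c).$$

The benchmark of [1] uses the $K$ arms with the largest $r_i/c_i$. It is at most OPT, with equality when all rewards are equal. Our lower bounds use equal rewards, so our bounds on $\Gamma$ hold for both benchmarks.

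### B. Problem Formulation

A mechanism specifies pulls and payments for every budget $B$. The payoff of an arm is its total payment minus its total cost.

***Definition 1:*** [*Admissibility*] A possibly randomized mechanism is *admissible* if the following hold in expectation, for every fixed instance, as $B\to\infty$:

- when the others bid truthfully, any fixed false bid gains an arm at most $o(B)$;
- under truthful bids, each payoff is at least $-o(B)$;
- under truthful bids, the total payment is at most $B+o(B)$.

***Definition 2:*** [*Competitive Ratio*] A mechanism is *$\gamma$-competitive* if, on every instance, its expected reward under truthful bids is at least $\mathrm{OPT}/\gamma-o(B)$. Let $\Gamma=\Gamma(N,K,\kappa)$ be the infimum of such $\gamma$ over admissible mechanisms.

Definition 1 is deliberately weak. Our mechanism meets all three requirements without error terms, for every realization of the rewards.

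The truthfulness proof in [1] treats one round with the history held fixed. We use total payoff because the single bid also affects the history. We do not claim that our mechanism is truthful in each round separately. Section VI addresses procedures outside Definition 1.

TABLE I. Notation.

| Symbol | Meaning |
|---|---|
| $m=N-K$ | number of spare arms |
| $\Delta=\kappa-1$ | width of the cost range |
| $w=\Delta N/m$ | width adjusted for the scarcity of spare arms |
| $\sigma$ | defined by $1/\sigma=1/\Delta+\sqrt{2/w}$ |
| $F$ | $2K\ln(1+\sigma/(2K))$ |
| $L$ | $\ln(1+\Delta/K)$ |

We will often use $F\le\sigma<\Delta<w$ and $\sigma^2\le w/2$. Limits in $(N,K,\kappa)$ are taken after $B\to\infty$. A parameter sequence is in **Regime I** if $\kappa\to\infty$ and $\sigma/K\to0$, in which case $\sigma\to\infty$ and $F\sim\sigma$. It is in **Regime II** if $\sigma/K\to\infty$.

## IV. Algorithm Design

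### A. Basic Idea

We first decide how often to pull each arm. Integer counts $n_i$ can be arranged into full rounds whenever $\tau=\sum_i n_i/K$ is an integer and $\max_i n_i\le\tau$. To do so, list the pulls arm by arm and put the $j$-th pull in round $j\bmod\tau$. This is McNaughton's wrap-around schedule [12].

A *rule* maps rewards $r\in(0,1]^N$ and bids $b$ to a vector $x\ge0$ of scaled pull counts. Its Myerson payments [9] are

$$\pi_i[x]=b_ix_i(b)+\int_{b_i}^{\kappa}x_i(z,b_{-i})\,dz,\qquad \Pi[x]=\sum_i\pi_i[x].$$

These functionals are linear and order-preserving in $x$. A rule is *$(A,\varepsilon)$-good* if each $x_i$ is nonincreasing in $b_i$ and, for all $r,b$,

$$K\max_i x_i\le\sum_i x_i,\qquad \Pi[x]\le A,\qquad \sum_i r_ix_i\ge(1-\varepsilon)\lambda(r,b). \tag{1}$$

We build good rules from two parts.

*The value rule.* Fix $\varepsilon\in[0,1)$. Let $S^*$ attain $\lambda=\lambda(r,b)$, with ties broken deterministically, and set

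$$g_i=\frac{\mathbf 1\{i\in S^*,\ r_i\ge\varepsilon\lambda b_i\}}{b(S^*)}. \tag{2}$$

This rule drops the members of the best team that contribute little for their price.

*The fill rule.* Fix $P>0$. Let $S_0$ consist of the $K$ lowest bidders, with ties broken by index. Put

$$d_i=\min\{b_i-1,P\},\qquad D=\sum_{i\in S_0}d_i,\qquad T=\frac1{K+D}.$$

Let $D_i$ be the value of $D$ at $(\kappa,b_{-i})$, and let $\eta_i=D_i/(D_i+mP)$. Set

$$y_i=T\Big[\eta_i+(1-\eta_i)\,\mathbf 1\{i\in S_0\}\Big(1-\frac{d_i}P\Big)\Big]. \tag{3}$$

A cheap arm loses pulls gradually as its bid rises. Every arm receives the share $\eta_i$, which covers the resulting vacancies and does not depend on its own bid.

Depending on $(N,K,\kappa)$, we use either $x=g$ with $\varepsilon=0$, or the coordinatewise maximum $x=\max\{g,y\}$. The proof of Theorem 2 specifies the choice.

### B. Detailed Algorithm

Algorithm 1 learns the rewards without using the bids. It then scales a good rule to the remaining budget and rounds it in a way that preserves monotonicity.

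**Algorithm 1** Value-and-Fill Mechanism

**Require:** bids $b$, budget $B$, and an $(A,\varepsilon)$-good rule $x$

1. Set $n_0=K\lceil B^{2/3}\rceil$ and $B'=B-\kappa N(n_0+K+K^2)$. If $B'\le0$, stop.
2. Pull every arm $n_0$ times by the wrap-around schedule, paying $\kappa$ per pull.
3. Let $\hat r_i$ be the larger of $1/n_0$ and the sample mean of arm $i$.
4. Set $n_i(b)=K\lceil B'x_i(\hat r,b)/(KA)\rceil+K^2$.
5. Pull each arm $i$ a further $n_i(b)$ times by the wrap-around schedule, paying $\pi_i[n]/n_i(b)$ per pull.

## V. Performance Analysis

We prove the lower and upper bounds first, and then verify the incentive and computational properties of Algorithm 1.

### A. Lower Bound on the Competitive Ratio

Throughout this subsection, every pull has reward $1$. Let $C(c)$ be the sum of the $K$ smallest costs, so that $\mathrm{OPT}=BK/C(c)$.

***Lemma 1:*** Suppose that an admissible mechanism is $\gamma$-competitive, and let $Z\subset[1,\kappa]$ be finite. There are functions $x_i,u_i\ge0$ on $Z^N$ such that, with $\tau=\sum_i x_i/K$,

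$$u_i(c)\ge u_i(z,c_{-i})+(z-c_i)\,x_i(z,c_{-i})\quad\text{for all } z\in Z, \tag{4}$$

$$\sum_i(c_ix_i+u_i)\le1,\qquad x_i\le\tau,\qquad \tau\ge\frac1{\gamma C(c)}. \tag{5}$$

*Proof:* Divide the expected pull counts and truthful payoffs by $B$. The payoff and budget conditions make these quantities bounded as $B\to\infty$. Since $Z^N$ is finite, they converge along a common subsequence to limits $x_i,u_i\ge0$. The incentive condition gives (4). The three parts of (5) follow from the budget, the fact that an arm is pulled at most once per round, and competitiveness. ■

The lemma remains valid if some rounds contain more than $K$ arms, as the first round of AUCB does.

Next, choose an integer $n\ge1$ and parameters

$$0<P<\Delta,\qquad 0\le\rho<1,\qquad 0<v\le\Delta+\rho(\Delta-P)K/m. \tag{6}$$

The last condition holds whenever $0<v\le\rho w(1-P/\Delta)$. Put $\beta=P/(P+v)$.

Let $\xi$ equal $0$ with probability $1-\beta$, and otherwise be uniform on $\{P/n,2P/n,\dots,P\}$. Among $K$ independent copies of $\xi$, let $J$ be the number of nonzero values and let $Y$ be their sum. Independently, let $G\in\{0,\dots,m\}$ satisfy $\Pr[G=j]\propto\rho^j$, with $G=0$ if $\rho=0$.

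***Lemma 2:*** Under (6),

$$\Gamma\ge\mathbb E\Big[\frac{K+v(J-G)^+}{K+Y}\Big]. \tag{7}$$

*Proof:* Let $z_k=1+kP/n$, and apply Lemma 1 with $Z=\{z_0,\dots,z_n,\kappa\}$. Draw $G$ and give cost $\kappa$ to a uniformly random set of $m-G$ arms. Give the other $K+G$ arms independent costs distributed as $1+\xi$. Let $\nu$ be the law of this cost vector. Compute $J$ and $Y$ from the first $K$ arms whose cost is not $\kappa$. Then $(J,Y,G)$ has the law described above.

Fix $i$ and $c_{-i}$, and suppress $c_{-i}$ from the notation. Applying (4) with the bid $\kappa$, and then along the chain $z_0,\dots,z_n,\kappa$, gives

$$u_i(z_k)\ge(\Delta-P)x_i(\kappa),\qquad u_i(z_0)\ge(\Delta-P)x_i(\kappa)+\frac Pn\sum_{k=1}^n x_i(z_k).$$

Since $(1-\beta)P=v\beta$, we have $(P/n)\,\nu(z_0)=v\,\nu(z_k)$ for $k\ge1$. If $\nu(\kappa)>0$, the profile $(\kappa,c_{-i})$ has $h$ entries equal to $\kappa$ for some $1\le h\le m$, and

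$$\frac{\sum_{k=0}^n\nu(z_k)}{\nu(\kappa)}=\rho\,\frac{\binom Nh}{\binom N{h-1}}=\rho\,\frac{N-h+1}{h}\ge\frac{\rho K}m.$$

Weighting the payoff bounds by $\nu$ and summing over $c_{-i}$ yields

$$\mathbb E[u_i]\ge v\,\mathbb E\big[x_i\mathbf 1\{1<c_i<\kappa\}\big]+\frac{\rho(\Delta-P)K}{m}\,\mathbb E\big[x_i\mathbf 1\{c_i=\kappa\}\big].$$

Also, $c_ix_i\ge x_i+\Delta x_i\mathbf 1\{c_i=\kappa\}$. Hence (5) and (6) imply

$$1\ge\mathbb E\Big[K\tau+v\sum_{i:c_i>1}x_i\Big]. \tag{8}$$

At most $K+G-J$ arms have cost $1$, and each has $x_i\le\tau$. Since $\sum_i x_i=K\tau$, the sum in (8) is at least $(J-G)^+\tau$. Finally, $C(c)\le K+Y$, so $\tau\ge1/(\gamma(K+Y))$. ■

***Lemma 3:*** Under (6), define

$$\Lambda_1=(1-\beta)K\ln\Big(1+\frac{P}{K(1+\beta P/2)}\Big),\qquad \Lambda_2=(1-\beta)^KK\ln\Big(1+\frac PK\Big).$$

Then

$$\Gamma\ge\max\Big\{(1-\rho)\Lambda_1,\ (1-\rho)\Lambda_2,\ \Lambda_1-\frac{\rho v}{(1-\rho)K}\Big\}.$$

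*Proof:* Let $Y'$ be a sum of $K-1$ independent copies of $\xi$. Let $\zeta$ be independent of $Y'$ and uniform on $\{P/n,\dots,P\}$. By symmetry,

$$M_n:=\mathbb E\frac{vJ}{K+Y}=(1-\beta)KP\;\mathbb E\frac1{K+Y'+\zeta}.$$

As $n\to\infty$, $\zeta$ tends to the uniform law on $[0,P]$, and $\mathbb EY'\to(K-1)\beta P/2$. Jensen's inequality in $Y'$ gives $\liminf M_n\ge\Lambda_1$. Restricting to the event $Y'=0$ gives $\liminf M_n\ge\Lambda_2$.

We have $\Pr[G=0]\ge1-\rho$ and $\mathbb EG\le\rho/(1-\rho)$. The right side of (7) is therefore at least $(1-\rho)M_n$, and also at least $M_n-\rho v/((1-\rho)K)$. ■

***Theorem 1:*** For all $N>K\ge1$ and $\kappa>1$, we have $\Gamma\ge1+F/75$. In Regimes I and II, $\liminf\Gamma/F\ge1$.

*Proof:* *All parameters.* Take $\rho=1/2$, $P=\sigma/2$ and $v=w/4$. These satisfy (6), with $1-\beta\ge1/3$ and $\beta P/2\le\sigma^2/(2w)\le1/4$. Lemma 3 and concavity give

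$$\Gamma\ge\frac K6\ln\Big(1+\frac45\cdot\frac\sigma{2K}\Big)\ge\frac F{15}.$$

This suffices when $F\ge20$.

For $F\le20$, use Lemma 2 with $\rho=0$, $v=\Delta$ and $P=\Delta/2$. Here $\mathbb EJ=K/3$ and $Y\le\Delta J/2\le\Delta K/2$. Hence

$$\Gamma-1\ge\mathbb E\frac{\Delta J-Y}{K+Y}\ge\frac{\Delta}{3(\Delta+2)}\ge\frac F{3(F+2)}\ge\frac F{66}.$$

*Regime I.* Fix $\varepsilon\in(0,1/2)$, and set

$$\rho=1-\varepsilon,\qquad Q=\min\{\sqrt{2w},\sigma/\varepsilon\},\qquad \frac1P=\frac1\Delta+\frac1Q,\qquad v=\frac{\rho PQ}2.$$

Condition (6) holds because $1-P/\Delta=P/Q$ and $Q^2\le2w$. Since $Q\ge2\sigma$, we have $\beta\le2/(\rho Q)\to0$. Moreover,

$$\frac1P+\frac\beta2\le\frac1\rho\Big(\frac1\Delta+\frac2Q\Big)\le\frac{1+2\varepsilon}{\rho\sigma}.$$

Thus $\Lambda_1\ge(1-o(1))\rho\sigma/(1+2\varepsilon)$. Also, $v/K\le\sigma^2/(2\varepsilon^2K)=o(\sigma)$. Apply the third bound of Lemma 3, and then let $\varepsilon\to0$.

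*Regime II.* Fix $\varepsilon\in(0,1/2)$, and set $\rho=\varepsilon$, $v=\varepsilon w/2$ and $P=\varepsilon v/K$. Since $w/K\le2\Delta$, we have $P\le\Delta/2$, so (6) holds. Also, $K\beta\le\varepsilon$. The second bound of Lemma 3 gives

$$\Gamma\ge(1-\varepsilon)^2K\ln\big(1+\varepsilon^2\sigma^2/K^2\big)=\big((1-\varepsilon)^2-o(1)\big)F.$$

Letting $\varepsilon\to0$ completes the proof. ■

### B. Upper Bound on the Competitive Ratio

Reward guarantees in this subsection assume truthful bids, which Theorem 3 will justify.

***Lemma 4:*** With an $(A,\varepsilon)$-good rule, Algorithm 1 pulls exactly $K$ distinct arms per round and pays at most $B$. Its expected reward is at least $(1-\varepsilon)\mathrm{OPT}/A-O(B^{2/3})$. The hidden constant does not depend on the rewards or costs.

*Proof:* Each $n_i$ is a multiple of $K$, and

$$B'x_i/A+K^2\le n_i\le B'x_i/A+K+K^2.$$

By (1) and $N\ge K+1$,

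$$K\max_i n_i\le\frac{B'}A\sum_i x_i+(K+1)K^2\le\sum_i n_i,$$

so the schedule exists. Step 5 pays $\Pi[n]\le B'+\kappa N(K+K^2)$, and Step 2 pays $\kappa Nn_0$. The total is at most $B$.

Let $e=\max_i|\hat r_i-r_i|$. Bounding the maximum by the Euclidean norm gives $\mathbb Ee\le\sqrt{N/(4n_0)}+1/n_0=O(B^{-1/3})$. Since costs are at least $1$, we have $\lambda(\hat r,c)\ge\lambda(r,c)-e$ and $\sum_i x_i\le A$. Conditional on Step 2, the expected reward is therefore at least

$$\frac{B'}A\sum_i r_ix_i\ge\frac{B'}A\big[(1-\varepsilon)\lambda(r,c)-(1+A)e\big].$$

Taking expectations proves the claim. ■

***Lemma 5:*** Each $g_i$ is nonincreasing in $b_i$, and $\sum_i r_ig_i\ge(1-\varepsilon)\lambda$. Moreover, $\Pi[g]\le1+KL$. If $\varepsilon>0$, then also $\Pi[g]\le1+(1+L)/\varepsilon$.

*Proof:* Write $R=r(S^*)$ and $C=b(S^*)$. The dropped members of $S^*$ have total reward at most $\varepsilon\lambda C=\varepsilon R$, which proves the reward bound.

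Raise $b_i$ by $t>0$ to obtain $b'$, and suppose that $g_i(b')>0$. The team $S'$ chosen at $b'$ contains $i$. So does $S^*$, since otherwise $S'$ would strictly beat $S^*$ at $b$. Put $R'=r(S')$ and $C'=b(S')$. Optimality at the two bid vectors gives

$$\frac{C'}C\ge\frac{R'}R\ge\frac{C'+t}{C+t},$$

and hence $C'\ge C$. The product $b_i\lambda(r,b)$ is a maximum of functions nondecreasing in $b_i$, so arm $i$ also passes the test in (2) at $b$. Therefore

$$g_i(b)=\frac1C,\qquad g_i(b')\le\frac1{C+t}.$$

This proves monotonicity.

Let $t_i\le\Delta$ be the supremum of the increases $t$ with $g_i(b')>0$, or $0$ if there are none. The integral in $\pi_i[g]$ is at most $\ell_i=\ln(1+t_i/C)$, and $\ell_i\le L$ because $C\ge K$. Only members of $S^*$ contribute, and $\sum_i b_ig_i\le1$. Thus $\Pi[g]\le1+KL$.

For $\varepsilon>0$, passing the test at $b'$ requires $r_i\ge\varepsilon tR/(C+t)$. It follows that

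$$1-\exp(-\ell_i)=\frac{t_i}{C+t_i}\le\frac{r_i}{\varepsilon R}.$$

Since $\ell\le(1+\ell)(1-\exp(-\ell))$ for $\ell\ge0$, we get $\ell_i\le(1+L)r_i/(\varepsilon R)$. Summing over $S^*$ gives the last bound. ■

***Lemma 6:*** Each $y_i$ is nonincreasing in $b_i$, and $\max_i y_i\le T\le\sum_i y_i/K$. For every $P>0$,

$$\Pi[y]\le1+K\ln\Big(1+\frac PK\Big)+\frac\kappa\Delta\cdot\frac wP. \tag{9}$$

For the choice $1/P=K/(N\Delta)+1/\sqrt{2w}$,

$$\Pi[y]\le1+\frac\kappa\Delta\Big(\sigma+\frac12+\frac wK\Big). \tag{10}$$

*Proof:* The quantity $D$ is the sum of the $K$ smallest $d_j$. It is therefore nondecreasing in each bid, and $D\le D_i\le D+P$. Both $T$ and the bracket in (3) are nonincreasing in $b_i$, and the bracket lies in $[0,1]$.

Put $\eta=D/(D+mP)$. Then $\eta\le\eta_i\le\eta+1/m$ and $m\eta=(1-\eta)D/P$. Consequently,

$$\sum_i y_i\ge T\big[N\eta+(1-\eta)(K-D/P)\big]=KT.$$

*Proof of (9).* If $i\notin S_0$ or $b_i\ge1+P$, then $D_i=D$ and $y_i=\eta/(K+D)\le1/(mP)$. Thus, for all bids,

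$$y_i\le\frac1{mP}+T\,\mathbf 1\{i\in S_0,\ b_i<1+P\}.$$

The first term contributes $\kappa N/(mP)=(\kappa/\Delta)w/P$ to $\Pi$. If $b_i$ rises by $t$ and the indicator is still $1$, then $t<P$ and $T$ becomes $1/(K+D+t)$. The second term therefore contributes at most

$$\sum_{i\in S_0}\big[(1+d_i)T+\ln(1+P/K)\big]=1+K\ln(1+P/K).$$

*Proof of (10).* The term $T\eta_i$ in (3) contributes at most $\kappa T(\eta+1/m)$ to $\pi_i$. The other term contributes only if $i\in S_0$ and $d_i<P$, and then at most

$$(1-\eta)T\Big[(1+d_i)\Big(1-\frac{d_i}P\Big)+\frac{(P-d_i)^2}{2P}\Big]\le(1-\eta)T\Big(1+\frac P2\Big).$$

Set $\delta=D/K$, $a=K/(N\Delta)$ and $Q=\sqrt{2w}$, so that $aw=K/m$ and $1/P=a+1/Q$. Summing over the arms and using $KT\le1$ gives

$$\Pi[y]\le1+\frac\kappa\Delta\Big[\frac wK+\frac{w\delta+P^2/2}{(aw\delta+P)(1+\delta)}\Big].$$

Expanding, with $Q-P=aPQ$, verifies the identity

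$$(aw\delta+P)(1+\delta)-\Big(a+\frac2Q\Big)\Big(w\delta+\frac{P^2}2\Big)=\frac a2(Q\delta-P)^2.$$

The last fraction in the payment bound is thus at most $\sigma'=1/(a+2/Q)$. Finally, $1/\sigma-1/\sigma'=1/w$ and $\sigma,\sigma'\le Q/2$. Hence $\sigma'-\sigma=\sigma\sigma'/w\le1/2$. ■

***Theorem 2:*** For all $N>K\ge1$ and $\kappa>1$, Algorithm 1 with a suitable rule is $(1+75F)$-competitive. In Regimes I and II, it achieves ratio $(1+o(1))F$.

*Proof:* With $\varepsilon=0$, the rule $g$ is $(1+KL,0)$-good. By Lemma 4, it achieves ratio

$$1+K\ln(1+\Delta/K). \tag{11}$$

For $\varepsilon>0$, let $x=\max\{g,y\}$. Since $b(S^*)\ge K+D$, we have $g_i\le T$. Thus $\max_i x_i\le T\le\sum_i x_i/K$. The rule is monotone and satisfies $g\le x\le g+y$. By Lemmas 4–6, it achieves ratio

$$\frac{A_y+1+(1+L)/\varepsilon}{1-\varepsilon}, \tag{12}$$

where $A_y$ is the right side of (9) or (10).

*All parameters.* If $w\ge\Delta^2$, then $\Delta\le2.5\sigma$, and (11) is at most $1+2.5F$.

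Otherwise, $w>\Delta>1$ and $\sqrt w\le2.5\sigma$. Put $H=K\ln(1+\sqrt w/K)$. Then

$$H\le2.5F,\qquad H\ge(\ln2)\min\{\sqrt w,K\}\ge\ln2,\qquad L\le2\ln(1+\sqrt w)\le2H.$$

With $P=\sqrt w+w/K$, (9) gives $A_y\le1+2H+2H/\ln2$. For $\varepsilon=1/2$, (12) is then at most $2(4+6H+2H/\ln2)\le30H\le75F$.

*Regime I.* Fix $\varepsilon\in(0,1)$. When $w\ge\Delta^2/\varepsilon^2$, (11) is at most $1+\Delta\le1+(1+\sqrt2\varepsilon)\sigma$. Otherwise, $\sqrt w\le(1/\varepsilon+\sqrt2)\sigma$. Then $w/K=o(\sigma)$ and $L\le\ln(1+w)=o(\sigma)$, so (10) and (12) give ratio $(1+o(1))\sigma/(1-\varepsilon)$. Let $\varepsilon\to0$.

*Regime II.* Here $\Delta/K\to\infty$ and $\Delta\le w\le(K+1)\Delta$. Thus $w/\Delta^2\to0$, $\sigma^2\sim w/2$, and $F\sim K\ln(w/K^2)$. It suffices to treat subsequences on which $K$ is constant or tends to infinity.

If $K$ is constant, (11) is asymptotic to $F$. If $K\to\infty$, take $P=w/K$ in (9), which gives $A_y\sim F$. Also, $L\le\ln K+\ln(1+w/K^2)=o(F)$. Apply (12) and let $\varepsilon\to0$. ■

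### C. Truthfulness and Individual Rationality

***Theorem 3:*** In Algorithm 1, for every realization of the rewards and all bids of the other arms, bidding the true cost maximizes an arm's total payoff. Every pull of arm $i$ is paid an amount in $[b_i,\kappa]$.

*Proof:* Steps 1–3 do not depend on the bids. Given their outcome and $b_{-i}$, the count $n_i(z)$ is nonincreasing in arm $i$'s bid $z$. The payoff from Step 5 is $(z-c_i)n_i(z)+\int_z^\kappa n_i(t)\,dt$. Bidding $c_i$ instead of $z$ increases it by

$$\int_{c_i}^{z}\big(n_i(t)-n_i(z)\big)\,dt\ge0.$$

Monotonicity also gives $b_in_i\le\pi_i[n]\le\kappa n_i$. ■

Algorithm 1 is therefore admissible, and Theorems 1 and 2 give the bounds on $\Gamma$ stated in the introduction.

### D. Computational Efficiency

***Theorem 4:*** Given the parameters of either rule, Algorithm 1 uses a number of arithmetic operations polynomial in $N$ and $B$.

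*Proof:* A team is optimal exactly when it maximizes $\sum_{j\in S}(r_j-\lambda b_j)$ at $\lambda=\lambda(r,b)$. The order of the numbers $r_j-\lambda b_j$ changes at only $O(N^2)$ values of $\lambda$. Hence $O(N^2)$ candidate teams suffice to find $S^*$.

Applying this observation to the arms other than $i$ gives $O(N^2)$ candidates that suffice for all values of $b_i$. Apart from finitely many points, $g_i$ and $y_i$ are therefore piecewise linear-fractional in $b_i$. They have polynomially many pieces, with breakpoints given by linear equations. The step function $n_i$ has $O(B)$ jumps, each at a point where $g_i$ or $y_i$ crosses a given level. Locating these points gives $\pi_i[n]$ exactly. ■

## VI. Analytical Comparisons

### A. The AUCB Algorithm

After one round in which it pulls all arms, AUCB gives arm $i$ an index $I_i$. After $t$ rounds, this is the arm's sample mean plus $\sqrt{(K+1)\ln t/s_i}$, where $s_i$ counts its pulls. AUCB selects the $K$ largest values of $I_i/b_i$. It pays winner $i$ the amount $\min\{I_ib_l/I_l,\kappa\}$, where $l$ is the best loser.

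***Theorem 5:*** Let $K\ge2$ and $1<a<\kappa$. Suppose that all rewards equal $1$, that $K-1$ arms cost $1$, one arm costs $a$, and the rest cost $\kappa$. Under truthful bids, AUCB has regret at least

$$\frac{(K-1)(a-1)}{a(K-1+a)}\,B-o(B).$$

*Proof:* Fix $\delta>0$. Each pull is paid at least $1$, so there are at most $B$ rounds. A winner with index above $1+\delta$ has been pulled fewer than $(K+1)\delta^{-2}\ln B$ times. Hence only $O(\ln B)$ rounds contain such a winner.

In every other round after the first, some winner $j$ has $b_j\ge a$, and so $b_l/I_l\ge b_j/I_j\ge a/(1+\delta)$. All indices are at least $1$, so every winner is paid at least $a/(1+\delta)$. The total reward is at most $(1+\delta)B/a+O(\ln B)$, whereas the benchmark is $KB/(K-1+a)$. Let $\delta\to0$. ■

This instance has a unique best team and a positive gap, so it contradicts Theorem 1 of [1]. The last step of Eq. (38) there cancels $BR^*/C^*$ against $BR^*/C^\star$. However, $C^*$ is the cost of the best team and $C^\star$ is its critical payment, which is generally larger.

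### B. Mechanisms That Converge to the Best Team

Call a mechanism *consistent* if, under truthful bids, it makes $o(B)$ expected pulls outside the team attaining $\lambda(r,c)$ whenever that team is unique.

***Theorem 6:*** For all $N>K\ge1$, the best ratio of a consistent admissible mechanism is exactly $1+K\ln(1+\Delta/K)$.

*Proof:* Algorithm 1 with $x=g$ and $\varepsilon=0$ attains (11). It identifies a unique best team with probability tending to $1$, and then pulls each other arm only $n_0+K^2$ times. It is therefore consistent.

For the converse, take unit rewards and apply Lemma 1 to the grid $z_k=1+k\Delta/n$, $0\le k\le n$. Let $c$ give cost $1$ to the first $K$ arms and cost $\kappa$ to the rest. For $i\le K$ and $k<n$, the first $K$ arms form the unique best team at $(z_k,c_{-i})$. At that profile, consistency and (5) force

$$x_i=\tau\ge\frac1{\gamma(K+k\Delta/n)}.$$

Chaining (4) and applying the budget inequality at $c$ gives

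$$\gamma\ge1+K\sum_{k=1}^{n-1}\frac{\Delta/n}{K+k\Delta/n}.$$

Let $n\to\infty$. ■

If the player could leave rounds partly empty, it could run the $K=1$ mechanism and obtain ratio $1+\ln\kappa$, because $\max_i r_i/c_i\ge\lambda(r,c)$. The polynomial loss is thus caused by the requirement to fill every round.

### C. Procedures That Are Not Truthful

***Theorem 7:*** Let $N\ge2K$, and let all rewards equal $1$. There is a finitely supported product distribution of costs with the following property. Take any procedure that pulls a team in each round, pays at most $B$, and lets every type of every arm secure nonnegative expected payoff. In each of its Bayes–Nash equilibria, some cost vector in the support yields expected reward less than $4\,\mathrm{OPT}/F$.

*Proof:* Set $\rho=0$, $v=\Delta$ and $P=\Delta/(1+\sqrt{2\Delta})$. Give the first $K$ arms independent costs $1+\xi$, and give the others cost $\kappa$. Let $x_i(c)$ and $u_i(c)$ be the expected equilibrium pull counts and payoffs, divided by $B$.

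Costs are independent, and each type can imitate any other type of the same arm. Hence (4) and $u_i\ge0$ hold on these types after averaging over $c_{-i}$. Chaining over $z_0,\dots,z_n$ gives $\mathbb Eu_i\ge v\,\mathbb E[x_i\mathbf 1\{c_i>1\}]$ for $i\le K$. For $i>K$, we have $c_ix_i=(1+v)x_i$ and $\mathbb Eu_i\ge0$. Thus (8) holds.

If the reward is at least $\mathrm{OPT}/\gamma$ throughout the support, the end of the proof of Lemma 2 gives $\gamma\ge M_n$. Here $1-\beta\ge1/2$ and $\beta P/2\le1/4$. Also, $N\ge2K$ implies $P\ge\sigma/\sqrt2$. Therefore

$$\liminf_n M_n\ge\Lambda_1\ge\frac K2\ln\Big(1+\frac{4\sigma}{5\sqrt2K}\Big)>\frac F4.$$

Fixing a sufficiently large $n$ proves the theorem. ■

## VII. Conclusion

When arms maximize total payoff, the pay-at-cost benchmark of the ACMAB model can be approached only within a factor of $1+\Theta(F)$, and a deterministic truthful learning mechanism attains this order. For $N=2K$ and large $\kappa$, the loss changes from $\sqrt\kappa$ to $K\ln(\kappa/K^2)$ as $\kappa$ passes $K^2$. In the first of these ranges, an optimal mechanism cannot confine suboptimal arms to $o(B)$ pulls. The leading constant outside Regimes I and II remains open, and we do not claim that the additive $O(B^{2/3})$ learning term is optimal.
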